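# A Short Proof of Asymptotic Normality for the Treatment Effect under High-dimensional Additive Hazards Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on a treatment effect from censored observational data often requires adjusting for more confounders than there are subjects. Hou, Bradic and Xu showed that, under the additive hazards model, an orthogonal score gives root-$n$ confidence intervals without sample splitting and without a bound on the hazard. We give a short proof of their theorem. At the true effect the score is a product of two residuals, and its leading term satisfies Lyapunov's condition however large the hazard is. Away from the true effect, an exact three-term identity replaces the Taylor expansion. No exponential inequality or central limit theorem for martingales is needed, and one of the original assumptions can be dropped. The same argument covers their hazards difference estimator and their cross-fitted estimator.

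## 1 Introduction

Regularized estimates of high-dimensional nuisance parameters converge too slowly to be treated as known. Orthogonal scores address this by making the estimating equation insensitive to them at first order. Hou, Bradic and Xu (2023), henceforth HBX, constructed such a score for the additive hazards model of Lin and Ying (1994). Their main result, Theorem 1, states that the studentized root of the score is asymptotically standard normal, even when one sample is used for all the estimation.

The theorem has two difficulties. The hazard may grow with the dimension, so the summands of the score are unbounded. Also, the treatment effect $\theta$ enters an exponential weight, the residual, and the estimated baseline hazard. HBX expand the score into fourteen terms and control them with six further lemmas. They handle the unbounded hazard by stopping the score at the ordered observation times, and applying Bernstein's inequality and a central limit theorem to the resulting discrete martingale.

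We remove each difficulty with one observation.

1. A subject's cumulative hazard at exit is dominated by a unit exponential variable. Hence the score at the true parameters is an i.i.d. average with bounded third moment.
2. The increment of the score in $\theta$ has an exact expression, (A.3) below, in terms of three sample averages that do not involve $\theta$. Their consistency, at any rate, linearizes the score uniformly in $\theta$.

What remains is a product of two residuals with three error terms, as in partially linear regression.

### 1.1 Related work

The score, the estimators and the theorems are due to HBX. Dukes et al. (2019) derived the same score in low dimensions. We retain several ideas from the HBX proof: the centering identity of Lemma 1(a), conditioning on treatments and covariates, the $\ell_1$–$\ell_\infty$ bound for the regression error, and integration by parts. Our bound (F3) is an averaged form of their Bernoulli thinning argument.

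The product-of-residuals expansion goes back at least to Robinson (1988). For high dimensions see Belloni et al. (2014), Farrell (2015) and, with cross-fitting, Chernozhukov et al. (2018). The exponential law of the cumulative hazard underlies the residuals of Cox and Snell (1968), and HBX use a related tail bound for their martingale increments. Our contribution is the shorter route through these ingredients.

Later work has mainly changed the setting. Rava and Xu (2023) treat competing risks, with nuisance rates that are uniform over the covariate space. Ying (2023) studies general continuous-time doubly robust equations under a Donsker condition, with asymptotically linear or cross-fitted nuisance estimators. Christgau (2025) uses cross-fitting for a weighted hazard difference. Fan et al. (2026) use it for the Cox model, and also reduce their leading term to an i.i.d. sum. We know of no other proof of the HBX theorem under its own hypotheses.

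### 1.2 Notation

Let $T$ be the event time, $C$ the censoring time, $D\in\{0,1\}$ the treatment and $Z\in\mathbb R^p$ the covariates, with $\tilde Z=(1,Z^\top)^\top$. Follow-up ends at a fixed $\tau<\infty$, so $C\le\tau$. We observe $n$ i.i.d. copies of $(X,\delta,D,Z)$, where $X=T\wedge C$ and $\delta=I(T\le C)$. Their law may change with $n$, and limits are taken as $n,p\to\infty$.

Put $N(t)=\delta I(X\le t)$ and $Y(t)=I(X\ge t)$. The filtration $\mathcal F_t$ is generated by all $D_i$, $Z_i$, $N_i(u)$ and $Y_i(u)$ with $u\le t$.

We write $\mathbb P_n$ for the sample average and $\|x\|_n=(\mathbb P_nx^2)^{1/2}$. The norm $\|\cdot\|_\infty$ is a supremum over coordinates or over $t\in[0,\tau]$, and $V(\cdot)$ is total variation on $[0,\tau]$. Integrals without limits are over $(0,\tau]$. The symbol $\lesssim$ hides constants that do not depend on $n$ or $p$.

### 1.3 Organization

Section 2 states the main theorem, Section 3 states its two companions, and Section 4 concludes. All proofs are in Appendix A of the Supplementary Materials. Appendix B records the classical facts used and two examples that delimit the statement.

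## 2 Inferential method and guarantees

### 2.1 Orthogonal score

Throughout we assume the HBX model, with a fixed treatment effect $\theta_0$:
$$
\lambda(t\mid D,Z)=\lambda_0(t)+\theta_0D+\beta_0^\top Z,\qquad
\pi:=P(D=1\mid Z)=\operatorname{expit}(\gamma_0^\top\tilde Z),\qquad
C\perp (T,D)\mid Z. \tag{1}
$$
Let $\Lambda_0(t)=\int_0^t\lambda_0(u)\,du$, and let $\hat\beta$, $\hat\gamma$, $\hat\Lambda(\cdot\,;\theta)$ estimate $\beta_0$, $\gamma_0$, $\Lambda_0$. As in HBX, $\hat\gamma$ is fitted to the pairs $(D_i,Z_i)$, while $\hat\beta$ and $\hat\Lambda$ may use all the data. The integrator $\hat\Lambda(\cdot\,;\theta)$ is right-continuous with finite variation. With $\hat\pi=\operatorname{expit}(\hat\gamma^\top\tilde Z)$, the score is
$$
U(\theta)=\mathbb P_n\,(D-\hat\pi)\int e^{\theta Dt}\Big[dN(t)-Y(t)\big\{(\theta D+\hat\beta^\top Z)\,dt+d\hat\Lambda(t;\theta)\big\}\Big]. \tag{2}
$$

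The true cumulative hazard is $A(t)=\Lambda_0(t)+(\theta_0D+\beta_0^\top Z)t$, and the martingale residual is $M(t)=N(t)-A(t\wedge X)$. Define
$$
r=D-\pi,\qquad W(t)=e^{\theta_0Dt}Y(t),\qquad \xi=\int e^{\theta_0Dt}\,dM(t),
$$
so that $r\xi$ is one subject's score at the true parameters. Finally, let
$$
q(t)=E\{(1-D)\pi Y(t)\},\qquad B=\int q(t)\,dt,\qquad v=E\big(\delta r^2e^{2\theta_0DX}\big).
$$

**Lemma 1.** *Under model (1):*

*(a) $E\{rW(t)\mid Z\}=0$. In particular, $e^{\theta_0t}E\{D(1-\pi)Y(t)\}=q(t)$.*

*(b) $E(r\xi)=0$, $E(r\xi)^2=v$ and $E|r\xi|^3\lesssim1$.*

### 2.2 One-shot inference for the treatment effect

Write the estimation errors as
$$
a=\hat\pi-\pi,\qquad b=(\hat\beta-\beta_0)^\top Z,\qquad \Delta=\hat\Lambda(\cdot\,;\theta_0)-\Lambda_0,
$$
and put $L_\theta=\hat\Lambda(\cdot\,;\theta)-\hat\Lambda(\cdot\,;\theta_0)$. The error measures of HBX are $\mathcal D_\gamma=\|a\|_n$ and $\mathcal D_\beta=(\mathbb P_n\,b^2X)^{1/2}$.

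**Assumption 1.** For positive constants $K_Z$, $\varepsilon$, $K_\theta$, and with $\Theta=[\theta_0-K_\theta,\theta_0+K_\theta]$:

(i) $\|Z\|_\infty\le K_Z$ almost surely.

(ii) $\pi(1-\pi)\ge\varepsilon$ almost surely, $EY(\tau)\ge\varepsilon$ and $EN(\tau)\ge\varepsilon$.

(iii) $V(L_\theta)=O_p(|\theta-\theta_0|)$ uniformly over $\theta\in\Theta$.

(iv) The errors satisfy
$$
\sqrt{\log p}\,\|\hat\beta-\beta_0\|_1+\|\Delta\|_\infty+\|\hat\gamma-\gamma_0\|_1+\sqrt n\,\mathcal D_\gamma\big(\mathcal D_\beta+\|\Delta\|_\infty\big)=o_p(1).
$$

(v) $\int H\,d\Delta=o_p(1)$ for every left-continuous adapted process $H$ with $\|H\|_\infty=O_p(1)$.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $\hat\theta$ is consistent and $U(\hat\theta)=o_p(n^{-1/2})$, then*
$$
\frac{\sqrt n(\hat\theta-\theta_0)}{\hat\sigma}\leadsto N(0,1),\qquad
\hat\sigma^2=\frac{\mathbb P_n\,\delta(D-\hat\pi)^2e^{2\hat\theta DX}}{\{\mathbb P_n(1-D)\hat\pi X\}^2}. \tag{3}
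$$

*(b) If $U$ is continuous, then with probability tending to one it has a root within $n^{-1/4}$ of $\theta_0$. Hence the root nearest to $\theta_0$ satisfies (3).*

*(c) If $L_\theta(t)=-(\theta-\theta_0)\int_0^t\hat d(u)\,du$ for some process $0\le\hat d\le1$, then $U$ is continuous and every sequence of roots in $\Theta$ satisfies (3).*

Parts (a) and (b) are Theorem 1 of HBX. Our Assumption 1 is implied by theirs. We omit their uniform bound on $V\{\hat\Lambda(\cdot\,;\theta)\}$, and we require (v) only for left-continuous $H$. No bound is placed on $\lambda_0$ or $\beta_0^\top Z$.

We have made explicit two conventions that HBX use in their proof. First, $\hat\theta$ is a root near $\theta_0$, which they locate by continuity in their Step 2. Second, $\hat\gamma$ does not use the outcomes, which they need for their term $Q_{4,1}$. Appendix B2 shows that the conclusion can fail without either convention.

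Part (c), a counterpart of their Lemma 4, makes the choice of root immaterial for the usual baseline estimators. It covers estimators free of $\theta$, for which $\hat d=0$, and the Breslow estimator, for which $\hat d(t)=\mathbb P_nDY(t)/\mathbb P_nY(t)$.

## 3 Double robustness in high dimensions

The other two theorems of HBX follow with little extra work.

### 3.1 Hazards difference (HDi) estimator

Let $\hat w=D(1-\hat\pi)$ and use the weighted Breslow estimator
$$
\hat\Lambda(t;\theta)=\int_0^t\frac{\mathbb P_n\,\hat w\{dN(u)-Y(u)(\theta+\hat\beta^\top Z)\,du\}}{\mathbb P_n\,\hat wY(u)}. \tag{4}
$$
The contributions of the treated subjects to (2) then sum to zero, so $U$ is affine with slope $-\mathbb P_n(1-D)\hat\pi X$. Its root is the HDi estimator.

**Theorem 2.** *Let Assumption 1(i) and (ii) hold, and suppose that*
$$
\sqrt{\log p}\,\|\hat\beta-\beta_0\|_1+\|\hat\gamma-\gamma_0\|_1+\sqrt n\,\mathcal D_\gamma\mathcal D_\beta=o_p(1).
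$$
*Then the HDi estimator satisfies (3).*

### 3.2 Rate double robustness

Divide the sample into a fixed number of equal folds. In (2) and (3), evaluate each subject's term with nuisance estimates computed outside that subject's fold. For a given fold, let $E_*$ average over a new subject with those estimates held fixed. Put $\mathcal D_\gamma^*=(E_*a^2)^{1/2}$ and $\mathcal D_\beta^*=(E_*b^2X)^{1/2}$.

**Theorem 3.** *Suppose that, for every fold, Assumption 1(i)–(iii) holds and*
$$
\mathcal D_\gamma^*+\mathcal D_\beta^*+\|\Delta\|_\infty+\sqrt n\,\mathcal D_\gamma^*\big(\mathcal D_\beta^*+\|\Delta\|_\infty\big)=o_p(1).
$$
*Then parts (a) and (b) of Theorem 1 hold for the cross-fitted score and variance estimator.*

HBX use $\|\Delta\|_\infty=o_p(1)$ in their proof without listing it separately. It follows from their product condition whenever their rate for $\mathcal D_\gamma^*$ is no faster than $n^{-1/2}$.

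## 4 Concluding remarks

The size of the hazard plays no role in the proof. Second moments of martingale integrals are bounded because each subject has at most one event, and third moments are bounded by the exponential law. The dimension enters the probabilistic estimates once, through a union bound for the term $\mathbb P_nr\zeta$ in Step 1 below. This is also the only error term whose treatment changes under cross-fitting.

# Supplementary Materials

## A Proof of the main results

We use Lyapunov's theorem and four classical bounds, stated in Appendix B1: integration by parts (F1), Doob's inequality (F2), the Dvoretzky–Kiefer–Wolfowitz inequality (F3), and Hoeffding's inequality (F4). No result of HBX is used.

### A1 Proof of Lemma 1

(a) By (1),
$$
E\{W(t)\mid D,Z\}=e^{\theta_0Dt}e^{-A(t)}P(C\ge t\mid Z)=e^{-\Lambda_0(t)-\beta_0^\top Zt}P(C\ge t\mid Z).
$$
This does not depend on $D$, and $E(r\mid Z)=0$, so $E\{rW(t)\mid Z\}=0$. For the second claim, take expectations in
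$$
rW(t)=e^{\theta_0t}D(1-\pi)Y(t)-(1-D)\pi Y(t). \tag{A.0}
$$

(b) The mean and variance are given by the martingale identities in (F2). Since $A$ is the continuous cumulative hazard of $T$ and $X\le T$, we have $P\{A(X)>x\mid D,Z\}\le e^{-x}$ for $x\ge0$. The bound $|r\xi|\le e^{|\theta_0|\tau}\{1+A(X)\}$ therefore gives $E|r\xi|^3\lesssim1$. ∎

### A2 Proof of Theorem 1

The error in a subject's fitted cumulative hazard at $\theta_0$ is
$$
R(t)=\int_0^tY(u)\{b\,du+d\Delta(u)\},\qquad \bar R:=\|R\|_\infty\le|b|X+2\|\Delta\|_\infty .
$$
Thus $\|\bar R\|_n\lesssim\mathcal D_\beta+\|\Delta\|_\infty$. By (i), $\mathcal D_\beta\lesssim\|\hat\beta-\beta_0\|_1$ and $\|a\|_n\lesssim\|\hat\gamma-\gamma_0\|_1$. Hence (iv) gives
$$
\|a\|_n+\|\bar R\|_n+\sqrt n\,\|a\|_n\|\bar R\|_n=o_p(1). \tag{A.1}
$$

#### Step 1: orthogonality

Let $\zeta=\int e^{\theta_0Dt}dR(t)$. By (F1), $|\zeta|\lesssim\bar R$. At $\theta_0$ the score is
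$$
U(\theta_0)=\mathbb P_n(r-a)(\xi-\zeta)=\mathbb P_nr\xi-\mathbb P_na\xi+\mathbb P_na\zeta-\mathbb P_nr\zeta .
$$
The $a_i$ are bounded and $\mathcal F_0$-measurable, so (F2) gives $\sqrt n\,\mathbb P_na\xi=O_p(\|a\|_n)=o_p(1)$. By Cauchy–Schwarz, $\sqrt n\,|\mathbb P_na\zeta|\lesssim\sqrt n\,\|a\|_n\|\bar R\|_n=o_p(1)$.

For the last term, put $H(t)=\sqrt n\,\mathbb P_nrW(t)$. Then
$$
\sqrt n\,\mathbb P_nr\zeta=(\hat\beta-\beta_0)^\top\sqrt n\,\mathbb P_n\Big\{Z\int rW(t)\,dt\Big\}+\int H\,d\Delta .
$$
The vector in braces has bounded coordinates, and it has mean zero by Lemma 1(a). By Hölder's inequality and (F4), the first summand is $O_p(\sqrt{\log p}\,\|\hat\beta-\beta_0\|_1)=o_p(1)$.

The process $H$ is left-continuous, adapted and centered. Applying (F3) to the two terms of (A.0) gives $\|H\|_\infty=O_p(1)$, so the second summand is $o_p(1)$ by (v). Therefore
$$
\sqrt n\,U(\theta_0)=\sqrt n\,\mathbb P_nr\xi+o_p(1). \tag{A.2}
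$$

#### Step 2: the exact increment

Define three processes, none of which involves $\theta$:
$$
q_0(t)=\mathbb P_n(1-D)\hat\pi Y(t),\qquad
q_1(t)=e^{\theta_0t}\,\mathbb P_nD(1-\hat\pi)Y(t),\qquad
G(t)=\mathbb P_nD(1-\hat\pi)\{M(t)-R(t)\}.
$$
Replacing $\hat\pi$ by $\pi$ changes $q_0$ and $q_1$ by at most a constant times $\|a\|_n$. After this replacement both have mean $q$, by Lemma 1(a). So (F3) and (A.1) give $\|q_0-q\|_\infty+\|q_1-q\|_\infty=o_p(1)$. Likewise, (F2) gives $\|G\|_\infty\le O_p(n^{-1/2})+\|\bar R\|_n=o_p(1)$.

For $\theta\in\Theta$ put $h=\theta-\theta_0$. The square bracket in (2) equals $d(M-R)-Y\,(hD\,dt+dL_\theta)$. Separating treated and control subjects gives the identity
$$
U(\theta)-U(\theta_0)=\int(e^{\theta t}-e^{\theta_0t})\,dG-h\int e^{ht}q_1\,dt-\int(e^{ht}q_1-q_0)\,dL_\theta. \tag{A.3}
$$
By (F1), the first integral is at most a constant times $|h|\,\|G\|_\infty$ in absolute value. Replacing $q_0$ and $q_1$ by $q$ in the other two terms costs $o_p(1)\{|h|+V(L_\theta)\}$. By (iii), we conclude that uniformly on $\Theta$
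$$
U(\theta)=U(\theta_0)-h\{J(\theta)+o_p(1)\},\qquad
J(\theta)=\int e^{ht}q\,dt+\int\frac{e^{ht}-1}{h}\,q\,dL_\theta, \tag{A.4}
$$
where $J(\theta_0)=B$. Moreover,
$$
|J(\theta)-B|\lesssim|h|+V(L_\theta)=O_p(|h|)\quad\text{uniformly on }\Theta. \tag{A.5}
$$

#### Step 3: asymptotic normality

By (ii), $|r|\ge\pi(1-\pi)\ge\varepsilon$. With Lemma 1(a), this gives
$$
2q(t)=E\{|r|W(t)\}\ge\varepsilon^2e^{-|\theta_0|\tau},\qquad v\ge\varepsilon^3e^{-2|\theta_0|\tau}. \tag{A.6}
$$
So $B$ and $v$ are bounded away from zero, and both are clearly bounded above. By Lemma 1(b) and Lyapunov's theorem, $\sqrt{n/v}\;\mathbb P_nr\xi\leadsto N(0,1)$.

For $\hat\theta$ as in part (a), equations (A.2), (A.4) and (A.5) give
$$
\sqrt n(\hat\theta-\theta_0)\{B+o_p(1)\}=\sqrt n\,\mathbb P_nr\xi+o_p(1).
$$
Hence $\sqrt n(\hat\theta-\theta_0)B/\sqrt v\leadsto N(0,1)$.

#### Step 4: variance estimation

In the denominator of (3), $\mathbb P_n(1-D)\hat\pi X=\int q_0\,dt=B+o_p(1)$.

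When $\hat\theta\in\Theta$, the numerator differs from $\mathbb P_n\,\delta r^2e^{2\theta_0DX}$ by at most a constant times $\|a\|_n+|\hat\theta-\theta_0|$. This last average has bounded i.i.d. terms, so it equals $v+o_p(1)$ by Chebyshev's inequality. Thus $\hat\sigma^2B^2/v\to1$ in probability, which proves (a).

#### Step 5: location of the root

By (A.2), $U(\theta_0)=O_p(n^{-1/2})$. Then (A.4) and (A.5) give
$$
n^{1/4}\,U(\theta_0\pm n^{-1/4})=\mp B+o_p(1).
$$
The intermediate value theorem proves (b).

Under the hypothesis of (c), continuity is clear from (A.3), and on all of $\Theta$
$$
J(\theta)=\int q(t)\big[\{1-\hat d(t)\}e^{ht}+\hat d(t)\big]dt\ge e^{-K_\theta\tau}B .
$$
By (A.4), every root in $\Theta$ is within $O_p(n^{-1/2})$ of $\theta_0$, so (a) applies. ∎

### A3 Proof of Theorem 2

We verify Assumption 1(iii)–(v) for (4). The convergence of $q_0$ and $q_1$ in Step 2 used only $\|a\|_n=o_p(1)$, so it holds here. By (A.6), the denominator $s(t)=\mathbb P_n\hat wY(t)=e^{-\theta_0t}q_1(t)$ satisfies $\|1/s\|_\infty=O_p(1)$. On the event that $s>0$ we have $L_\theta(t)=-(\theta-\theta_0)t$, which gives (iii).

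For $H$ as in (v),
$$
\int_0^tH\,d\Delta=\mathbb P_n\int_0^t\hat w\,\frac Hs\,dM-\mathbb P_n\int_0^t\hat w\,\frac Hs\,Yb\,du .
$$
Truncate the predictable process $H/s$ at $\pm m$, setting it to zero where $s=0$. By (F2), the first term is then $O_p(n^{-1/2})$ uniformly in $t$. For large fixed $m$ and all large $n$, the truncation is inactive with probability arbitrarily close to one, so the same rate holds without it. The second term is at most $\|H/s\|_\infty\,\mathbb P_n|b|X=O_p(\mathcal D_\beta)$ in absolute value. This proves (v).

Taking $H=1$ gives $\|\Delta\|_\infty=O_p(n^{-1/2}+\mathcal D_\beta)$, and (iv) follows. Finally, $U$ is affine with slope $-B+o_p(1)$. With probability tending to one its root is unique, and so is the root in Theorem 1(b). ∎

### A4 Proof of Theorem 3

Fix a fold, let $\mathbb P_n$ average over it, and add the data outside it to $\mathcal F_0$. The conditional Markov inequality gives $\|a\|_n=O_p(\mathcal D_\gamma^*)$ and $\|\bar R\|_n=O_p(\mathcal D_\beta^*+\|\Delta\|_\infty)$. So (A.1) holds.

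The only other use of (iv) and (v) was to bound $\mathbb P_nr\zeta$. Given the data outside the fold, the $r_i\zeta_i$ are i.i.d. They have mean zero by Lemma 1(a) and Fubini's theorem, and $E_*(r\zeta)^2\lesssim E_*\bar R^2=o_p(1)$. The conditional Chebyshev inequality gives $\sqrt n\,\mathbb P_nr\zeta=o_p(1)$.

Thus (A.2), (A.4), (A.5) and the two limits in Step 4 hold in each fold. Averaging them over the folds, the proofs of (a) and (b) apply unchanged. ∎

## B Auxiliary results

### B1 Classical results

**(F1) Integration by parts.** Let $f$ be continuously differentiable, and let $g$ be right-continuous with finite variation and $g(0)=0$. Then
$$
\Big|\int f\,dg\Big|=\Big|f(\tau)g(\tau)-\int gf'\,dt\Big|\le(\|f\|_\infty+\tau\|f'\|_\infty)\,\|g\|_\infty .
$$

**(F2) Martingale integrals** (Fleming and Harrington, 1991, Chapters 1–2). For bounded predictable $f_i$, the process $S(t)=\sum_i\int_0^tf_i\,dM_i$ is a mean-zero martingale with
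$$
E\{S(\tau)^2\mid\mathcal F_0\}=\sum_iE\Big\{\int f_i^2\,dN_i\,\Big|\,\mathcal F_0\Big\}.
$$
Suppose $|f_i|\le c_i$ with $c_i$ measurable with respect to $\mathcal F_0$. Since $N_i(\tau)\le1$, Doob's $L^2$ inequality gives $E(\|S\|_\infty^2\mid\mathcal F_0)\le4\sum_ic_i^2$. Hence
$$
\sup_t\Big|\mathbb P_n\int_0^tf\,dM\Big|=O_p\big(n^{-1/2}\|c\|_n\big).
$$

**(F3) The Dvoretzky–Kiefer–Wolfowitz inequality** (Massart, 1990). The empirical distribution function of any real i.i.d. sample satisfies $P(\sqrt n\sup_t|F_n(t)-F(t)|>x)\le2e^{-2x^2}$. In particular, $E\sup_t|F_n(t)-F(t)|\le2n^{-1/2}$.

Let $w=w(D,Z)\in[0,1]$ for a nonrandom function $w$. Put $X^u=X$ if $w>u$ and $X^u=-1$ otherwise. Then $wY(t)=\int_0^1I(X^u\ge t)\,du$ for $t\ge0$. Integrating the preceding bound over $u$ gives
$$
E\sup_{t\in[0,\tau]}\big|\mathbb P_nwY(t)-E\{wY(t)\}\big|\le2n^{-1/2}.
$$

**(F4) Hoeffding's inequality** (Hoeffding, 1963). For i.i.d. centered vectors $Q_i\in[-K,K]^p$, a union bound gives $P(\sqrt n\,\|\mathbb P_nQ\|_\infty>x)\le2pe^{-x^2/(2K^2)}$. Hence $\sqrt n\,\|\mathbb P_nQ\|_\infty=O_p(\sqrt{\log p})$.

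**Lyapunov's theorem** (Billingsley, 1995, Theorem 27.3). Consider a triangular array whose $n$th row consists of $n$ i.i.d. centered variables. If the variances are bounded away from zero and the third absolute moments are bounded, the standardized row sums converge in law to $N(0,1)$.

### B2 Two examples

These examples explain the conventions in Section 2.2 and are not used in the proofs. In both, $\theta_0=0$, $\beta_0=\hat\beta=0$, $\gamma_0=0$, $\lambda_0=1$ and $C=\tau=K_\theta=1$. The coordinates $Z^{(j)}$ of $Z$ are independent uniform signs. Conditions (i)–(v) hold in both, as does the HBX bound on total variation.

*A distant root.* Take $\hat\gamma=0$ and $\hat\Lambda(t;\theta)=t-c\theta t$. Then
$$
J(\theta)=\int q(t)\{e^{\theta t}-c(e^{\theta t}-1)\}\,dt .
$$
For a large constant $c$ we have $J(1)<0$, while $J(\theta_1)>0$ for some small fixed $\theta_1>0$. By (A.4), $U$ has a root in $(\theta_1,1)$ with probability tending to one. So (3) cannot hold for arbitrary roots.

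*A propensity score that uses the outcomes.* Take $\hat\Lambda=\Lambda_0$ and let $m=\max_j\sqrt n\,\mathbb P_nZ^{(j)}\xi$. Any fixed number of the variables in this maximum converge jointly to independent nondegenerate normals with a common law, so $m\to\infty$ in probability. When $m>0$, let $\hat\gamma$ have coefficient $m^{-1/2}$ on a maximizing coordinate and zeros elsewhere. Then
$$
\sqrt n\,U(0)=O_p(1)-\tfrac12\,m\tanh\big(\tfrac12m^{-1/2}\big)\to-\infty
$$
in probability. Since $U'$ is bounded by a constant on $\Theta$, a consistent root satisfies $\sqrt n\,|\hat\theta|\to\infty$ in probability. Step 4 still gives $\hat\sigma^2\to v/B^2$, so (3) fails.
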